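# Fitting Two Spherical Gaussians by Maximum Likelihood is NP-hard: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short reduction from exact cover to maximum likelihood estimation for mixtures of two spherical Gaussians. It assumes no hardness result about clustering.

**Keywords:** Gaussian mixtures, maximum likelihood, NP-hardness, exact cover

## 1. Introduction

The *spherical Gaussian* with mean $\mu\in\mathbb R^d$ and variance $\sigma^2>0$ has density

$$N(x;\mu,\sigma^2)=(2\pi\sigma^2)^{-d/2}\exp\left(-\frac{\|x-\mu\|^2}{2\sigma^2}\right).$$

A *mixture* is a convex combination of $k$ such densities, with weights $\pi_1,\dots,\pi_k$. Its *likelihood* on data $x_1,\dots,x_n$ is

$$L=\prod_{i=1}^n\sum_{j=1}^k\pi_jN(x_i;\mu_j,\sigma_j^2).$$

Tosh and Dasgupta (2018) showed that maximizing $L$ is NP-hard already for $k=2$. Before that, Arora and Kannan (2001) had treated a variant in which each point is assigned to one component. This note gives a simpler proof of Tosh and Dasgupta's result, for both equal and unequal variances.

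### 1.1 Components with a common variance

The main result concerns the following problem.

> **MOG-SV**
>
> *Input:* Data $x_1,\dots,x_n\in\mathbb R^d$, a number of components $k$, and a positive integer $b$ in unary.
>
> *Output:* A mixture with $\sigma_1=\dots=\sigma_k$ for which $\ln L$ is within $1/b$ of the best value among such mixtures.

**Theorem 1** (Tosh and Dasgupta, 2018) *MOG-SV is NP-hard, even when $k=2$, $b=1$, and all coordinates lie in $\{-1,0,1\}$.*

The original proof takes the hardness of 2-means clustering from Aloise et al. (2009), who in turn rely on the hardness of densest cut. One could substitute the proof of Dasgupta and Freund (2009), which uses a special form of not-all-equal satisfiability and an embedding argument. One could also use that of Aman et al. (2024), which first establishes the hardness of a tailored promise version of maximum cut. Each of these has to deal with the cluster sizes that appear as denominators in the 2-means cost.

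We start instead from a standard NP-complete problem (Gonzalez, 1985), for which a single identity handles all cluster sizes.

> **RESTRICTED EXACT COVER BY 3-SETS: RX3C**
>
> *Input:* Three-element sets $A_1,\dots,A_n\subseteq U$, with each element of $U$ in exactly three of them. (Thus $|U|=n$.)
>
> *Question:* Is there an *exact cover*, that is, a set $S\subseteq[n]$ such that each element of $U$ lies in $A_i$ for exactly one $i\in S$?

We may assume $n\ge4$. Call $S\subseteq[n]$ *good* if it or its complement is an exact cover. Given points $x_1,\dots,x_n$, the 2-means cost of $S$ is

$$\Phi(S)=\min_{\mu_1,\mu_2}\left(\sum_{i\in S}\|x_i-\mu_1\|^2+\sum_{i\notin S}\|x_i-\mu_2\|^2\right).$$

**Lemma 2** *Given an instance of RX3C and any $d\ge3n$, one can construct in time polynomial in $d$ points $x_1,\dots,x_n\in\{-1,0,1\}^d$, each with six nonzero coordinates, such that*

- *$\Phi(S)=6n-9$ if $S$ is good, and*
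- *$\Phi(S)\ge6n-9+2/n$ otherwise.*

The reason is that $\Phi(S)$ exceeds $6n-9$ by a positive multiple of the *variance of the number of times an element is covered by $S$*.

To pass from $\Phi$ to $L$ we keep two ideas of Tosh and Dasgupta: padding the data with zero coordinates, and comparing with a mixture of equal weights. Their optimization over the variance is replaced by a rescaling.

Section 2 contains both proofs.

### 1.2 Components with separate variances

If each component has its own variance, then $L$ is unbounded, since one component can collapse onto a data point. The problem **MOG** therefore takes an extra input $\sigma_o>0$. It asks for a mixture with $\ln L$ within $1/b$ of optimal among those with all $\sigma_j\ge\sigma_o$.

**Theorem 3** (Tosh and Dasgupta, 2018) *MOG is NP-hard, even when $k=2$, $b=1$, and all coordinates lie in $\{-1,0,1\}$.*

The original proof shows that the relevant variances of a near-optimal mixture are close to $\sigma_o$, and then carries the resulting error through a second likelihood comparison. In Section 3, one pointwise inequality replaces these steps, and the data set for Theorem 1 is reused unchanged.

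## 2. Mixtures with a common variance

### 2.1 The data set

Give each $u\in U$ its own block of three coordinates. In this block, the three points $x_i$ with $u\in A_i$ receive the vectors

$$(1,-1,0),\qquad(0,1,-1),\qquad(-1,0,1),$$

one each. All other entries, including the $d-3n$ coordinates outside the blocks, are zero. Then $\|x_i\|^2=6$ and $\sum_ix_i=0$. Moreover, for $t=0,1,2,3$, a sum of $t$ of the three displayed vectors has squared length $t(3-t)$.

These points are the signed incidence vectors of a multigraph with one triangle per element. Signed incidence vectors are also the encoding used by Aloise et al. (2009) and Aman et al. (2024). In graph terms, identity (1) below is the Laplacian eigenvalue bound for cuts (see Mohar and Poljak, 1990), with its remainder written out for this multigraph.

### 2.2 Proof of Lemma 2

The best center for a nonempty cluster $C$ is its mean, at cost $\sum_{i\in C}\|x_i\|^2-\|\sum_{i\in C}x_i\|^2/|C|$. In particular, $\emptyset$ and $[n]$, which are not good, have cost $6n$.

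For any other $S$, put $p=|S|/n$ and $y=\sum_{i\in S}x_i$. The remaining points sum to $-y$, so

$$\Phi(S)=6n-\frac{\|y\|^2}{np}-\frac{\|y\|^2}{n(1-p)}=6n-\frac{\|y\|^2}{np(1-p)}.$$

Let $t_u$ be the number of $i\in S$ with $u\in A_i$. These $n$ integers have mean $3p$. Summing over blocks,

$$\|y\|^2=\sum_ut_u(3-t_u)=9np(1-p)-\sum_u(t_u-3p)^2.$$

Therefore

$$\Phi(S)=6n-9+\frac{\sum_u(t_u-3p)^2}{np(1-p)}.\tag{1}$$

Since $0<3p<3$, the numerator vanishes exactly when the $t_u$ are all $1$ or all $2$, that is, when $S$ is good. Otherwise two of the $t_u$ differ by at least $1$, and their two terms contribute at least $1/2$. The denominator is at most $n/4$, so the fraction is then at least $2/n$. ∎

### 2.3 Proof of Theorem 1

Given an instance of RX3C:

- Construct the points of Lemma 2 with $d=6n^3$.
- Solve MOG-SV with $k=2$ and $b=1$. Say the output has means $\mu_1,\mu_2$, variance $\sigma^2$, and likelihood $L$.
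- Answer yes if and only if $S=\{i:\|x_i-\mu_1\|^2\le\|x_i-\mu_2\|^2\}$ is good.

This is a polynomial-time reduction, and an answer of yes is always correct. Suppose that an exact cover $S^*$ exists but $S$ is not good. We exhibit a mixture of likelihood greater than $eL$, contradicting the guarantee on the output.

A mixture density is at most the larger of its component densities, which here is the one with the nearer mean. Multiplying over the data gives

$$L\le(2\pi\sigma^2)^{-nd/2}\exp\left(-\frac{\Phi(S)}{2\sigma^2}\right).\tag{2}$$

Now take the mixture with weights $1/2$, means attaining $\Phi(S^*)$, and a common variance $\tau^2$. Keeping at each point only the component of its own cluster, we find that this mixture has likelihood

$$L^*\ge2^{-n}(2\pi\tau^2)^{-nd/2}\exp\left(-\frac{\Phi(S^*)}{2\tau^2}\right).\tag{3}$$

Let $\rho=\Phi(S)/\Phi(S^*)$. By Lemma 2, $\rho\ge1+1/(3n^2)$, so $\rho^{3n^2}\ge2$. Choose $\tau^2=\sigma^2/\rho$. The exponentials in (2) and (3) are then equal, and

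$$L^*/L\ \ge\ 2^{-n}\rho^{nd/2}\ =\ 2^{-n}\rho^{3n^4}\ \ge\ 2^{n^2-n}\ >\ e.\qquad∎$$

**Remark.** For general $k$, the factor $2^{-n}$ becomes $k^{-n}$. So if the means of a common-variance mixture have $k$-means cost $\rho$ times a positive optimum, its log-likelihood is suboptimal by at least $(nd/2)\ln\rho-n\ln k$. This is Lemma 2 of Tosh and Dasgupta (2018) with the $\ln k$ term halved. Their separate inapproximability result for $k=\Theta(n)$ combines that lemma with a theorem of Awasthi et al. (2015), and we claim no further simplification of it.

## 3. Mixtures with separate variances

### 3.1 Bounding a single component

The following bound holds for all admissible variances at once.

**Lemma 4** *If $\sigma\ge\sigma_o$ and $r=\|x-\mu\|^2$, then*

$$N(x;\mu,\sigma^2)\le(2\pi\sigma_o^2)^{-d/2}\exp\left(-\frac{\min(r,\,d\sigma_o^2)}{2\sigma_o^2}\right).$$

**Proof** Put $\lambda=\sigma_o^2/\sigma^2\in(0,1]$. Since $\lambda\le e^{\lambda-1}$,

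$$(2\pi\sigma_o^2)^{d/2}N(x;\mu,\sigma^2)=\lambda^{d/2}\exp\left(-\frac{\lambda r}{2\sigma_o^2}\right)\le\exp\left(-\frac{\lambda r+(1-\lambda)d\sigma_o^2}{2\sigma_o^2}\right).$$

A convex combination of $r$ and $d\sigma_o^2$ is at least their minimum. ∎

### 3.2 Proof of Theorem 3

Run the reduction of Section 2.3 with MOG in place of MOG-SV. Take $\sigma_o=1/n$, so that $d\sigma_o^2=6n$. Suppose again that an exact cover $S^*$ exists but $S$ is not good.

Let $r_i=\min_j\|x_i-\mu_j\|^2$. The bound of Lemma 4 with $r=r_i$ holds at $x_i$ for both components, and hence for the mixture. We have $\Phi(S)\le\sum_ir_i$ by the definition of $S$, and $\Phi(S)\le6n$ by placing both centers at the origin. Thus

$$\sum_i\min(r_i,6n)\ \ge\ \min\Big(\sum_ir_i,\ 6n\Big)\ \ge\ \Phi(S),$$

and so (2) holds with $\sigma_o$ in place of $\sigma$. Comparing with (3) at the admissible value $\tau=\sigma_o$, and using Lemma 2 and $n\ge4$, we get

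$$L^*/L\ \ge\ 2^{-n}\exp\left(\frac{\Phi(S)-\Phi(S^*)}{2\sigma_o^2}\right)\ \ge\ (e/2)^n\ >\ e.$$

This contradicts the guarantee on the output. ∎
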